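# Root-n Asymptotic Normality for Neural Network Estimators of Lyapunov Exponents of Noninvertible Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and White (1999) gave conditions under which smooth functionals of an artificial neural network (ANN) fitted to time series data are root-n asymptotically normal. Their target has a finite Fourier moment whose order does not depend on the number $d$ of inputs. Shintani and Linton (2004) applied the Chen–White rate to the largest Lyapunov exponent of a nonlinear autoregression, but obtained a normal limit only at a much slower rate.

We ask whether this exponent is a smooth functional when the autoregression folds its state space, so that its Jacobian is singular along a hypersurface. The answer depends on the number of lags. We consider periodic regression functions with transversal folds that satisfy a generic rank condition. For $d\ge3$ the exponent has a square integrable Riesz representer, with a remainder that is quadratic in the Sobolev norm of order $1+\varepsilon$.

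As a consequence, for every $d\ge3$ a corrected ANN estimator is root-n asymptotically normal and has a consistent standard error. The innovation distribution may be unknown, and any Fourier moment of order greater than two suffices, however large $d$ is. For $d=2$ the conclusion is false: we give Gaussian autoregressions satisfying all the other assumptions at which no estimator is root-n consistent locally uniformly.

## 1. Introduction

Networks are fitted to time series partly because they approximate derivatives as well as levels. An important use of these derivatives is to measure sensitivity to initial conditions. For the autoregression
$$Y_t=\theta(X_t)+e_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-d})^T, \tag{1.1}$$
the standard measure is the largest Lyapunov exponent $\lambda$, the growth rate of products of Jacobians along the path. A positive value is the usual criterion for chaos, and McCaffrey, Ellner, Gallant and Nychka (1992) proposed estimating it from a fitted regression function.

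Chen and White (1999) (CW) developed root-n inference for smooth functionals of ANN estimators, including average derivative statistics for dependent data. The exponent is a multiplicative analog of an average derivative, so one may ask whether it is smooth in their sense. The difficulty is that a bounded target cannot have uniformly invertible Jacobians. With one lag, $\lambda=E\log|\theta'(X_t)|$, and the Riesz representer would have a double pole at each nondegenerate turning point of $\theta$.

Existing inference accepts a slower rate. Whang and Linton (1999) obtain root-n normality for a kernel estimator in one scenario, but only a slower rate in the scenario relevant to chaos. Shintani and Linton (2004) use ANNs and the CW rate. They multiply a block of Jacobians whose length is a small power of $n$, and standardize by the square root of that length. We know of no root-n result for a map that folds.

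We show that, for transversal folds, the obstruction disappears at three lags. The main step is a second order expansion of $\lambda$. It uses the chain of tangent directions of Furstenberg (1963) and a spectral gap argument, as in Le Page's (1989) study of invertible random matrices. Galatolo and Giulietti (2019) allow critical points in their linear response theory for noisy maps, but that theory concerns the stationary density and involves no products of singular matrices. Our new device is a family of norms that control the mass of a function near every hyperplane. In these norms a nearly singular Jacobian costs an integrable power of its determinant. On passing from the strongest norm to the weakest, it costs an arbitrarily small power. The norms accommodate two derivatives when $d\ge3$.

The remainder in our expansion is measured in an $L_2$ Sobolev norm. For this reason the smoothness we require does not grow with $d$, as it would in an argument based on uniform rates.

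Section 2 states the expansion, and Section 3 gives the rate needed to use it. Section 4 presents the limit theorem and the counterexample with two lags. Section 5 lists what remains open. The Appendix contains the proofs, which do not rely on CW's theorems.

## 2. Smoothness of the Lyapunov Exponent

We take $\theta$ to have period one in each argument and read $X_t$ modulo one, in $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. It is useful to vary the law of the path and the Jacobians separately. A *system* is a pair $(p,\theta)\in C^1(\mathbb T^d\times\mathbb T)\times C^2(\mathbb T^d)$ with $p>0$ and $\int p(x,y)\,dy=1$. Systems converge in the norm of this product space.

The state moves from $x$ to $x'=(y,x_1,\dots,x_{d-1})$, where $y$ has density $p(x,\cdot)$. Its stationary density is $\mu$. Define
$$J(x)u=(\nabla\theta(x)^Tu,\,u_1,\dots,u_{d-1})^T,\qquad M_n=J(X_n)\cdots J(X_1),$$
$$\lambda(p,\theta)=\lim_{n\to\infty} n^{-1}E\log\|M_n\| .$$
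Model (1.1) is the case $p(x,y)=\varphi(y-\theta(x))$, where $\varphi$ is the density of $e_t$ modulo one. We then write $\lambda(\theta)$.

Put $b=D_d\theta$, so that $|\det J|=|b|$. Since $b$ integrates to zero, the *fold* $\{b=0\}$ is never empty. We make two assumptions about a reference system $(p_o,\theta_o)$.

**Assumption F:** *Neither $D_1b_o$ nor $D_db_o$ vanishes at any zero of $b_o$.*

Let $[M]$ be the class of an invertible matrix in $PGL_d(\mathbb R)$, that is, modulo scalars.

**Assumption R:** *For some $N\ge d$, the map $(Y_{-d},\dots,Y_{N-1})\mapsto(X_0,X_N,[M_N])$ formed from $\theta_o$ has a surjective differential at almost every point of $\mathbb T^{N+d}$.*

Assumption F is open in $C^2$, though not dense. Assumption R is prevalent in the sense of Hunt, Sauer and Yorke (1992).

**Lemma 2.1:** *There is a finite dimensional space $\mathcal V$ of trigonometric polynomials with the following property. For every $\theta\in C^2$, Assumption R holds for $\theta+g$ for almost every $g\in\mathcal V$ such that $\theta+g$ satisfies Assumption F.*

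Let $U_t$ be the direction of $J(X_t)U_{t-1}$, a unit vector defined up to sign. The chain $(X_t,U_t)$ has transition operator
$$Pf(x,u)=\int p(x,y)f(x',J(x')u)\,dy .$$
We extend functions of a direction to even functions on $\mathbb R^d\setminus\{0\}$ that are homogeneous of degree zero. We write $H^\rho$ for the $L_2$ Sobolev space of order $\rho$.

**Theorem 2.2:** *Let $d\ge3$ and $0<\varepsilon\le1/4$, and suppose Assumptions F and R hold. There are a neighborhood $\mathcal U$ of $(p_o,\theta_o)$ and a constant $C$ such that the following hold for $(p,\theta)\in\mathcal U$.*

*(a) The chain $(X_t,U_t)$ has a unique stationary law $\nu$. There is a function $\Phi$ such that $P\Phi=\Phi+\lambda$ and $\Phi(x,u)-\log|u|$ is bounded and of degree zero.*

*(b) There are a linear functional $\mathcal A$ and a function $v$, with $|v|\le C|b|^{-\varepsilon}$, such that*
$$\Big|\lambda(\tilde p,\theta+h)-\lambda(p,\theta)-\mathcal A[\tilde p-p]-\int vh\,\mu\,dx\Big|\le C\big(\|\alpha\|_{H^1}^2+\|h\|_{H^{1+\varepsilon}}^2\big) \tag{2.1}$$
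*whenever $(\tilde p,\theta+h)\in\mathcal U$ and $|\tilde p-p|(x,y)\le\alpha(x)$.*

*(c) As $(p,\theta)\to(p_o,\theta_o)$, $v\to v_o$ in $L_2$.*

Formulas for $\Phi$ and $v$ appear in (A.3) and (A.5).

The following heuristic, which the proofs do not use, explains the number three. With all other Jacobians held fixed, the exponent depends on one value of $b$ roughly as $E\log|b+\xi^T\zeta|$ does, for independent $\xi,\zeta\in\mathbb R^{d-1}$. For $d=1,2,3$ the singularity at zero is of type $\log|b|$, $|b|$ and $b^2\log|b|$. The representer involves the second derivative, which is first square integrable at $d=3$.

## 3. Convergence Rates for an ANN Sieve Estimator in Sobolev Norm

For $\theta(x)=\sum_{a\in2\pi\mathbb Z^d}c_a(\theta)e^{ia^Tx}$, let
$$\|\theta\|_{F^s}=\sum_a l(a)^s|c_a(\theta)|,\qquad l(a)=\max(|a|,1).$$
The functions of finite norm are the periodic members of CW's class $F_d^s$, with real $s$ allowed.

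**Assumption 3.1:** *(a) $\{Y_t\}$ is the stationary solution of (1.1), and $\|\theta\|_{F^s}\le B$ for given $s>2$ and $B<\infty$.*

*(b) The $e_t$ are i.i.d. and independent of the past. Each is the sum of a nondegenerate centered normal variable and an independent bounded centered variable, which may be zero. Their law is fixed but unknown.*

We use the sieve of cosine networks
$$G_n=\Big\{\sum_{a\in2\pi\mathbb Z^d,\ |a|\le n}\beta_a\cos(a^Tx+\vartheta_a):\ \sum_a l(a)^s|\beta_a|\le B\Big\}.$$
In the manner of the Dantzig selector of Candès and Tao (2007), we control the correlation of the residuals with each hidden unit. Let $\hat\theta_n$ minimize over $G_n$ the convex criterion
$$Q_n(g)=\max_{a\in2\pi\mathbb Z^d,\ |a|\le n}\Big|n^{-1}\sum_{t=1}^n(Y_t-g(X_t))e^{-ia^TX_t}\Big| .$$
With residuals $\hat e_t=Y_t-\hat\theta_n(X_t)$, put $\hat\varphi_n(y)=n^{-1}\sum_{t}\sum_{|j|\le\log n}e^{2\pi ij(y-\hat e_t)}$.

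**Theorem 3.1:** *Suppose Assumption 3.1 holds, $0\le\rho\le2$ and $2\rho<s$. Then, uniformly in $\theta$,*
$$\|\hat\theta_n-\theta\|_{H^\rho}=O_P\Big([n/\log n]^{-\frac14-\frac{s-2\rho}{4(d+s)}}\Big).$$
*Also $\|\hat\theta_n-\theta\|_{C^2}=o_P(1)$, and $\|\hat\varphi_n-\varphi\|_{C^1}=O_P(n^{-1/4-c})$ for some $c>0$.*

If $2+2\varepsilon<s$, the remainder in (2.1) is therefore $o_P(n^{-1/2})$ in every dimension.

## 4. Asymptotic Normality and the Number of Lags

Compute $\hat\theta$ and $\hat\varphi$ from an initial stretch of $\lceil n/\log n\rceil$ observations. Skip $d$ observations and number the remaining ones $1,\dots,n$. Let $\hat J,\hat v,\hat\Phi$ belong to the fitted system $(\hat p,\hat\theta)$, where $\hat p(x,y)=\hat\varphi(y-\hat\theta(x))$. For a fixed unit vector $U_1$, define
$$\hat\lambda_n=\frac1n\log\big|\hat J(X_{n+1})\cdots\hat J(X_2)U_1\big|+\frac1n\sum_{t=1}^n\hat v(X_t)\hat e_t .$$
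This is the usual Jacobian estimator with a block of full length, plus a one-step correction with sample splitting (cf. Bickel, 1982). Propagating $U_t$ with $\hat J$, put
$$\hat\sigma_n^2=\frac1n\sum_{t=1}^n\Big[\hat\Phi(X_{t+1},\hat J(X_{t+1})U_t)-\hat\Phi(X_t,U_t)-\lambda(\hat p,\hat\theta)+\hat v(X_t)\hat e_t\Big]^2 .$$
These quantities are defined with probability tending to one, and may be set to zero otherwise.

**Theorem 4.1:** *Let $d\ge3$ and let $\theta_o$ satisfy Assumptions F and R. Suppose the $n$-th sample satisfies Assumption 3.1 with regression function $\theta_n$, where $\theta_n\to\theta_o$ in $C^2$. Then*
$$n^{1/2}(\hat\lambda_n-\lambda(\theta_n))\Rightarrow N(0,\sigma_*^2),\qquad \hat\sigma_n^2\to\sigma_*^2\ \text{ in probability},$$
*where $0<\sigma_*^2<\infty$ and, under the stationary law at $\theta_o$,*
$$\sigma_*^2=E\big[\Phi_o(X_{t+1},J_o(X_{t+1})U_t)-\Phi_o(X_t,U_t)-\lambda(\theta_o)+v_o(X_t)e_t\big]^2 .$$

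Thus $n^{1/2}\hat\lambda_n/\hat\sigma_n$ gives a test for chaos that has power against alternatives at distance $n^{-1/2}$.

**Example 4.2:** *Chaotic systems with folds.* Let $\theta(x)=g(x_1,\dots,x_{d-1})+A\sin2\pi(x_1+x_d)$, with $A\ne0$ and $\|g\|_{F^s}<\infty$. Assumption F holds. By Lemma 2.1, Theorem 4.1 applies for $d\ge3$ to almost every small perturbation of $\theta$ along $\mathcal V$. We have $\lambda\ge d^{-1}E\log|b(X_t)|$, and $\mu$ is bounded independently of $A$. Hence these systems are chaotic when $|A|$ is large.

The next result shows that the condition $d\ge3$ cannot be relaxed.

**Theorem 4.3:** *Let $d=2$ and $\theta_o(x)=\psi(x_1+x_2)$, where $\psi$ is a trigonometric polynomial with nondegenerate critical points. Then Assumptions F and R hold. Let $e_t\sim N(0,\sigma^2)$ with $\sigma$ known. For almost every $\sigma>0$ there is a sequence $\theta_n\to\theta_o$ in $C^\infty$ with the following property. No estimator $T_n$ satisfies both $T_n-\lambda(\theta_o)=O_P(n^{-1/2})$ under $\theta_o$ and $T_n-\lambda(\theta_n)=O_P(n^{-1/2})$ under $\theta_n$.*

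The failure thus occurs already at the one-unit network $A\sin2\pi(x_1+x_2)$.

## 5. Conclusion

Folding does not prevent root-n inference on the largest Lyapunov exponent. Under our assumptions it is possible for all $d\ge3$ with a Fourier moment condition free of $d$, and it can be impossible for $d=2$.

We have not treated nonperiodic targets or folds that violate Assumption F, such as those with cusps. Theorem 4.3 gives a family of counterexamples and does not classify all systems with two lags. We make no claim that $\sigma_*^2$ is the efficient variance or that $s>2$ is necessary.

## 6. Appendix

**Proof of Lemma 2.1:** Take $N=d^2+2d$ and $t_i=d+i(d+1)$ for $0\le i<d$. The vectors $X_{t_i}$ share no coordinates with each other, with $X_0$ or with $X_N$. The Jacobian determinant of the entries of $M_N$ with respect to their $d^2$ coordinates is a polynomial in the gradients and Hessians of $\theta$ at $X_1,\dots,X_N$.

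This polynomial is not zero. To see this, set every gradient equal to the unit vector $\mathbf e_d$, so that every $J$ is the cyclic shift $\Pi$. Set the Hessian equal to $I$ at the times $t_i$ and to zero at other times. The partial derivatives of $M_N$ are then $\Pi^{N-t_i}\mathbf e_1\mathbf e_j^T\Pi^{t_i-1}$. These are the $d^2$ matrix units, because $t_i\equiv i \pmod d$.

Let $\mathcal V$ consist of the trigonometric polynomials up to a degree so high that gradients and Hessians can be prescribed at any $N$ distinct points. For almost every path the $X_t$ are distinct, and then the determinant for $\theta+g$ is a nonzero polynomial in $g$. Fubini's theorem completes the proof. □

**Notation.** Given $\varepsilon\in(0,1/4]$, define $q>1$ by $\varepsilon=2-2/q$, and put
$$\kappa=1/q,\qquad\beta=3-2q\in(0,1),\qquad\text{so that }(1-\beta)/q=\varepsilon .$$
Constants may depend on $\varepsilon$. They are uniform over a small convex neighborhood of $(p_o,\theta_o)$.

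By Assumption F, each circle in direction $x_1$ splits into a bounded number of intervals, on each of which $|b|\ge c$ or $|D_1b|\ge c$. The same holds in direction $x_d$. Hence, uniformly in the other coordinates,
$$\int|b|^{-a}dx_1\le C_a,\qquad\int|b|^{-a}dx_d\le C_a\qquad(0<a<1). \tag{A.1}$$
A product of factors $|b(X_t)|^{-a}$ over future times can therefore be integrated one variable at a time, starting with the latest. For past times one starts with the earliest.

For a function $g$ on the unit sphere $S$ of $\mathbb R^d$ and $0\le\gamma\le\beta$, define
$$[g]_\gamma=\sup_{|w|=1}\Big(\int_S|g(u)|^q\,|w^Tu|^{-\gamma}du\Big)^{1/q}.$$
This is the $L_q$ norm when $\gamma=0$, and it is finite for bounded $g$. For $f$ of degree zero put $|f|_{j,\gamma}=\sum_{i\le j}[\nabla^if]_\gamma$, with weak derivatives. For functions of $(x,u)$, these norms and derivatives refer to $u$. Always $0\le j\le\min(2,d-1)$.

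**Lemma A:** *Let $g$ be homogeneous of degree $-j$, let $M$ be invertible with $\|M\|\le K$, and let $0\le\gamma'\le\gamma\le\beta$. With $\sigma_{\min}$ denoting the smallest singular value,*
$$[g\circ M]_{\gamma'}\le C_K\,\sigma_{\min}(M)^{(\gamma-\gamma')/q}\,|\det M|^{-\kappa}\,[g]_\gamma .$$

**Proof:** If $F\ge0$ is homogeneous of degree $-d$, polar coordinates give $\int_SF(Mu)du=|\det M|^{-1}\int_SF$. Since $|Mu|\le K$, it follows that $\int_SF(Mu)du\le C_K|\det M|^{-1}\int_SF$ for every degree in $[-d,0]$.

Given a unit vector $w$, let $w_1$ be the direction of $M^{-T}w$. Then $|w^Tu|\ge K^{-1}|w_1^TMu|$. Choose a unit vector $w_2$ with $|w_2^TMu|\le\sigma_{\min}(M)$ on $S$. Then
$$|w^Tu|^{-\gamma'}\le C\sigma_{\min}(M)^{\gamma-\gamma'}\big(|w_1^TMu|^{-\gamma}+|w_2^TMu|^{-\gamma}\big).$$
Apply the first inequality to $F(z)=|g(z)|^q|w_i^Tz|^{-\gamma}$. Its degree lies in $[-d,0]$ because $2q+\beta=3$ and $q+\beta<2$. □

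Since $|J\mathbf e_d|=|b|$, we have $\sigma_{\min}(J)\le|b|$. Composition with one Jacobian therefore costs a constant times
$$|b|^{-\kappa},\qquad|b|^{-(\kappa+\varepsilon)/2},\qquad|b|^{-\varepsilon} \tag{A.2}$$
when the index $\gamma$ is lowered by $0$, $\beta/2$ and $\beta$ respectively.

Let $r=(1+q)/2$. Call $W\ge1$ *admissible* if $\int W^rdx_1\le C$ and $\int W^rdx_d\le C$. By (A.1), $1+|b|^{-\kappa}$ is admissible. Put $Tg(x)=\int W(x')g(x')\,dy$.

**Lemma B:** *For admissible $W$, the operator $T$ is bounded on $L_a(W\,dx)$ for $1\le a\le\infty$. For some $n_0$ depending only on $d$ and $q$, $\sup T^{n_0}g\le C\int Wg$ for all $g\ge0$.*

**Proof:** We have $T1\le C$. Since $Tg$ does not depend on $x_d$, also $\int W\,Tg\le C\int Wg$. Interpolation gives the first claim.

Relative to $W\,dx$, the operator $T^d$ has kernel $\prod_{0<t<d}W(X_t)$, a function of $(X_0,X_d)$. The $r$-th power of this kernel has a bounded integral against $W\,dx$ in either argument. By Young's inequality for integral operators, each application of $T^d$ lowers the reciprocal of the integrability exponent by $1-1/r$, until it reaches zero. □

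**Lemma C:** *Let $d\ge2$ and suppose Assumptions F and R hold. Let $\|f\|$ denote the supremum norm or any of the norms $\sup_x|f(x,\cdot)|_{j,\gamma}$. On a neighborhood of $(p_o,\theta_o)$:*

*(i) there is a unique stationary law $\nu$, and $\|P^nf-\nu f\|\le Ce^{-cn}\|f\|$;*

*(ii) $\nu|f|\le C\int W(x)[f(x,\cdot)]_0\,dx$ for admissible $W\ge|b|^{-\kappa}$, so $\nu$ has a density;*

*(iii) $P\Phi=\Phi+\lambda$ has a solution with $\|\Phi-\log|u|\,\|\le C$ in all these norms;*

*(iv) as $(p,\theta)\to(p_o,\theta_o)$, $\nu\to\nu_o$ in total variation, $\lambda\to\lambda_o$, and $|\Phi(x,\cdot)-\Phi_o(x,\cdot)|_{j,0}\to0$ for each $x$.*

**Proof:** *Step 1: decomposition.* Let $L=N+d$, and let $K_x$ be the law of $(X_L,[M_L])$ given $X_0=x$. For every $x$ the first $d$ Jacobians are almost surely invertible. Assumption R, applied to the last $N$ steps, shows that at $\theta_o$ the map from the path to $(X_L,[M_L])$ is a submersion on an open set of full measure.

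Near each point of this set, complete the map to a $C^1$ diffeomorphism and change variables. This shows that $K_x$ has a density at the reference system. With Scheffé's lemma it also shows that $K_x$ is continuous in total variation as a function of $(x,p,\theta)$ at each point $(x,p_o,\theta_o)$.

By Lemma A, composition with $g\in PGL_d$ has norm at most $C\omega(g)$ in each of our norms, where $\omega(g)=(\|g\|^d/|\det g|)^\kappa$. By (A.1), $\int\omega^r\,dK_x\le C$, so the same continuity holds for $\omega K_x$. Given $\eta>0$, a partition of unity in $x$ now gives a smooth, compactly supported kernel $k_x(\bar x,g)$ with $\sup_x\int\omega\,|K_x-k_x|\le\eta$ on a neighborhood of $(p_o,\theta_o)$. Hence
$$P^L=R+Q,\qquad\|Q\|\le C\eta,\qquad Rf(x,u)=\int k_x(\bar x,g)f(\bar x,gu)\,d\bar x\,dg .$$
Since $g\mapsto gu$ is a submersion onto the space of directions, $R$ has a smooth kernel. It maps $L_1(\mathbb T^d\times S)$ boundedly into $C^2$.

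*Step 2: ergodicity.* At the reference system $\eta$ is arbitrary. So $P^L$ is compact on the bounded functions, and its range consists of continuous functions. We show that a nonzero solution of $Pf=zf$ with $|z|=1$ has $z=1$ and is constant.

Call a path regular if $J(X_1),J(X_2),\dots$ are invertible along it. By (A.1), any state can be joined to any state off the fold by a regular path of any length at least $2d$. By Assumption R, there is a state $x^*$ off the fold such that the matrices of regular paths from any given state to $x^*$, of any sufficiently large given length, contain an open subset of $PGL_d$.

In particular the semigroup of matrices of regular loops at $x^*$ contains an open set. Choose in this set a matrix with simple eigenvalues whose arguments are rational multiples of $\pi$. Some power of it is diagonalizable with positive eigenvalues and is interior to the semigroup. A small perturbation gives a loop matrix $g$ with a simple dominant eigenvalue. The direction of $g^iu$ tends to one and the same limit for all $u$ outside a hyperplane.

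If $|f|$ is maximal at $(x,u)$, then positivity of $p$ and continuity give $f(X_n,M_nu)=z^nf(x,u)$ along every regular path from $x$. Take two maximizers $(x,u)$ and $(\tilde x,\tilde u)$. Join them to $x^*$ by paths of large lengths $n$ and $\tilde n$ whose final directions avoid the hyperplane, and then repeat the loop $g$. Continuity of $f$ gives $z^nf(x,u)=z^{\tilde n}f(\tilde x,\tilde u)$. Equal maximizers and $\tilde n=n+1$ give $z=1$. We may then take $f$ real with $\max f=-\min f$, and the same identity gives $\max f=\min f$.

Since $P$ is a contraction with a compact power, $P^n$ converges in norm to a projection onto the constants. By Step 1, $P^L$ is norm continuous at the reference system. Some fixed power of $P$ therefore halves oscillations throughout a neighborhood. This proves (i) for the supremum norm, and also the continuity of $\nu$.

*Step 3: the other norms.* Fix $R$ so that $\|Q\|\le1/2$ in every norm. Then $\|P^Lg\|\le\frac12\|g\|+C\|g\|_\infty$. Iterating and using Step 2 gives $\|P^{Li}g-\nu g\|\le Ce^{-ci}(\|g\|+\|g\|_\infty)$. Apply this to the terms of
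$$P^{Lm}f=Q^mf+\sum_{i<m}P^{Li}RQ^{m-1-i}f .$$
We find that $P^{Lm}f$ converges geometrically to the constant $\sum_i\nu(RQ^if)$, which is at most $C\|f\|$ in modulus. This constant equals $\nu f$ for bounded $f$, and hence for all $f$ by truncation and monotone convergence. As $P$ itself is bounded by (A.1) and (A.2), this proves (i).

By (A.2), $|Pf|_{j,\gamma}\le CT|f|_{j,\gamma}$ pointwise in $x$. So (ii) follows from $\nu|f|=\nu P^{n_0}|f|$ and Lemma B.

*Step 4: the function $\Phi$.* Let $\ell(x,u)=\int p(x,y)\log(|J(x')u|/|u|)\,dy$. On $S$ we have $|\log|Ju||\le C+|\log|b||$. The derivatives of $\log|u|$ are homogeneous and bounded on $S$. Hence $\|\ell\|\le C$ in all our norms, by Lemma A and (A.1).

Uniformly in $x$ and $u\in S$, $E_x\log|M_nu|=\sum_{i<n}P^i\ell=n\,\nu\ell+O(1)$. The average of $\log|Mu|$ over $S$ differs from $\log\|M\|$ by a bounded amount, so $\lambda=\nu\ell$. Then (iii) holds with
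$$\Phi=\log|u|+\sum_{n\ge0}(P^n\ell-\lambda). \tag{A.3}$$

Composition $(f,M)\mapsto f\circ M$ is jointly continuous in $|\cdot|_{j,0}$ at invertible $M$. The norms of the integrands defining $P^n\ell$ are bounded in $L_r(dy)$. Vitali's theorem and induction give $P^n\ell(x,\cdot)\to P_o^n\ell_o(x,\cdot)$ for each $n$ and $x$. The uniform geometric bound in (i) completes (iv). □

**Proof of Theorem 2.2:** Part (a) is contained in Lemma C.

*Step 1: the remainder.* Let $J_\tau$ and $b_\tau$ belong to $\theta+\tau h$, and let tildes refer to $(\tilde p,\theta+h)$. Put
$$W_a=\int_0^1|b_\tau|^{-a}d\tau,\qquad W=1+|b|^{-\kappa}+|\tilde b|^{-\kappa}+W_\kappa,$$
$$k(x)^2=\int W_\varepsilon(x')|\nabla h(x')|^2dy,\qquad\delta^2=\int W(\alpha^2+k^2)\,dx .$$
The weight $W$ is admissible, and $W_{(\kappa+\varepsilon)/2}\le(WW_\varepsilon)^{1/2}$. Since $k$ does not depend on $x_d$, we have $\int Wk^2\le C\int W_\varepsilon|\nabla h|^2$. In the variable $x_1$, the weight $W_\varepsilon$ is bounded in $L_{1/(2\varepsilon)}$. The one-dimensional embeddings $H^\varepsilon\subset L_{2/(1-2\varepsilon)}$ and $H^1\subset L_\infty$ therefore give
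$$\delta^2\le C(\|\alpha\|_{H^1}^2+\|h\|^2_{H^{1+\varepsilon}}).$$

Let $F$ be $\Phi$ or a function of degree zero with $\sup_x|F|_{1,0}<\infty$. With $\partial_1=\partial/\partial u_1$,
$$(\tilde P-P)F=\int(\tilde p-p)F(x',Ju)\,dy+\int\tilde p\int_0^1\partial_1F(x',J_\tau u)\,\nabla h(x')^Tu\,d\tau\,dy, \tag{A.4}$$
where the matrices are evaluated at $x'$. For $F$ smooth in $u$ this is the chain rule, since $J_\tau u\ne0$ for all $\tau$ unless $u$ is parallel to $\mathbf e_d$. Lemma A extends it by approximation.

Let $\Delta=(\tilde P-P)\Phi$. It is bounded and of degree zero, and $\tilde\nu\Delta=\tilde\lambda-\lambda$. Apply (A.2) to (A.4), lowering the index from $\beta$ to $\beta/2$ in the second term. The Cauchy–Schwarz inequality gives
$$|\Delta(x,\cdot)|_{1,\beta/2}\le C(\alpha(x)+k(x)).$$
This step uses second derivatives of $\Phi$, and hence $d\ge3$.

Let $\Psi=\sum_{n\ge0}(P^n\Delta-\nu\Delta)$ and $g(x)=|\Psi(x,\cdot)|_{1,\beta/2}$. The first $n_0$ terms of the series are controlled by the boundedness of $T$ on $L_2(W\,dx)$ and by Lemma C(ii). The others are controlled by Lemma C(i), since $\sup_x|P^{n_0}\Delta|_{1,\beta/2}\le C\delta$ by Lemma B. Thus $\int Wg^2\le C\delta^2$.

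Apply (A.4) to $\Psi$, now lowering the index from $\beta/2$ to $0$. This gives
$$[(\tilde P-P)\Psi]_0\le C\big(\alpha\,Tg+k\,(Tg^2)^{1/2}\big).$$
By Lemmas B and C(ii),
$$\tilde\nu\Delta-\nu\Delta=\tilde\nu(I-P)\Psi=\tilde\nu(\tilde P-P)\Psi=O(\delta^2).$$

It remains to linearize $\nu\Delta$. In the second term of (A.4) with $F=\Phi$, replace $\tilde p$ by $p$ and $J_\tau$ by $J$. In the norm $[\cdot]_0$ the errors are at most $C\alpha k$ and $Ck^2$. The latter bound uses (A.2) for $\nabla^2\Phi$, with the index lowered from $\beta$ to $0$. Both errors contribute $O(\delta^2)$. Let $\mathcal A[\tilde p-p]$ be the $\nu$-integral of the first term of (A.4). We have shown that
$$\tilde\lambda-\lambda=\mathcal A[\tilde p-p]+E\big[\partial_1\Phi(X_0,J(X_0)U_{-1})\,\nabla h(X_0)^TU_{-1}\big]+O(\delta^2).$$

*Step 2: the representer.* Write $x^-,x,x^+$ for $X_{-d},X_0,X_d$. These vectors have no coordinates in common and together determine $X_t$ for $|t|\le d$. Let $\varpi$ be the density of $(x,x^+)$ given $x^-$, a product of $2d$ factors $p$. Put
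$$M_-=J(X_{-1})\cdots J(X_{1-d}),\qquad M_+=J(X_d)\cdots J(X_1),\qquad M=M_+J(x)M_- .$$
Differentiating $\Phi=P^d\Phi-d\lambda$ in $u$ shows that the expectation in Step 1 equals $\int\nabla h^T\Gamma\,dx$, with $\Gamma$ as follows. We define $v$ from it:
$$\Gamma(x)=\iint\varpi\,\big(\nabla\Phi(x^+,Mu)^TM_+\mathbf e_1\big)\,M_-u\ \nu(dx^-,du)\,dx^+,\qquad v=-\frac{\operatorname{div}\Gamma}{\mu}. \tag{A.5}$$

Here $x$ enters only through $\varpi$ and the matrices, all of which are $C^1$. The $x$-derivative $I$ of the integrand is bounded by $C(|\nabla\Phi|+|\nabla^2\Phi|)(x^+,Mu)$. Now take $W=1+|b|^{-\kappa}$. Since $\sigma_{\min}(M)\le C|b(x)|$, Lemma A gives
$$[I]_0\le C|b(x)|^{-\varepsilon}\prod_{-d<t\le d,\ t\ne0}W(X_t).$$
Lemma C(ii) adds the factor $W(X_{-d})$. Integrate over $x^+$ starting with the latest coordinate, and over $x^-$ starting with the earliest. The result is
$$\iint|I|\,d\nu\,dx^+\le C|b(x)|^{-\varepsilon}. \tag{A.6}$$

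We must also exclude a singular part of the derivative of $\Gamma$ on the fold. Average $z\mapsto\nabla\Phi(x^+,Oz)$ smoothly over rotations $O$ within $\eta$ of the identity. Multiply by $\chi(|z|/\eta)$, where $\chi$ is smooth, vanishes near $0$ and equals one on $[1,\infty)$. Substituting the result for $\nabla\Phi$ in (A.5) gives a $C^1$ field $\Gamma_\eta$.

The norm $[\cdot]_\beta$ is rotation invariant, and the gradient of the cutoff is $O(|z|^{-1})$. Hence the bound (A.6) holds for $\Gamma_\eta$ and its derivative uniformly in $\eta$. Off the fold, dominated convergence shows that they tend to $\Gamma$ and $\iint I\,d\nu\,dx^+$. Since $|b|^{-\varepsilon}\in L_3$, the latter is the weak derivative of $\Gamma$. Integration by parts proves (b), as $\mu$ is bounded below.

*Step 3: continuity.* Let $(p,\theta)\to(p_o,\theta_o)$ and take $W=1+|b|^{-\kappa}+|b_o|^{-\kappa}$. By Lemma C(iv), $[I-I_o]_0\to0$ for almost every $(x^-,x,x^+)$. The functions $W(x^-)([I]_0+[I_o]_0)$ are at most $C\prod_{|t|\le d}W(X_t)$, which is bounded in $L_r$. Lemma C(ii) and Vitali's theorem give $\iiint|I-I_o|\,d\nu\,dx^+dx\to0$.

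The same bound lets us truncate $I_o$ with uniformly small error. Convergence in total variation then lets us replace $\nu$ by $\nu_o$. So $\operatorname{div}\Gamma$ converges in $L_1$. It is bounded in $L_3$, and $\mu\to\mu_o$ uniformly, so (c) follows. □

**Proof of Theorem 3.1:** The density $\varphi$ is positive, and its Fourier coefficients are $O(e^{-cj^2})$. The periodic class $F^s$ is a Banach algebra under an equivalent norm, so $\|e^{2\pi ij\theta}\|_{F^s}\le Ce^{C|j|}$. It follows that $p$ and the $d$-step transition density are bounded in $F^s$ and bounded below. The same is then true of $\mu$, and $X_t$ is uniformly ergodic.

Let $\tau=(\log n/n)^{1/2}$. Use the exponential inequality for sub-Gaussian martingales, Hoeffding's inequality for uniformly ergodic chains (Glynn and Ormoneit, 2002), and a union bound. With probability tending to one, for all lattice points $|a|\le2n$,
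$$\Big|n^{-1}\sum e_te^{-ia^TX_t}\Big|\le C\tau,\qquad\Big|n^{-1}\sum e^{-ia^TX_t}-c_a(\mu)\Big|\le C\tau .$$

Let $\bar\theta\in G_n$ be the Fourier truncation of $\theta$. It is within $Bn^{-s}$ of $\theta$ uniformly and within $Cn^{\rho-s}$ in $H^\rho$. Put $h=\hat\theta_n-\bar\theta$. Since $Q_n(\hat\theta_n)\le Q_n(\bar\theta)\le C\tau$,
$$\max_{|a|\le n}\Big|n^{-1}\sum h(X_t)e^{-ia^TX_t}\Big|\le C\tau. \tag{A.7}$$
Because $\|h\|_{F^s}\le2B$, this gives $|c_a(h\mu)|\le C\tau$ for $|a|\le n$. The same bound holds for $|a|>n$, because $\|h\mu\|_{F^s}\le C$. For any $m\ge1$, therefore,
$$\|h\mu\|_{H^\rho}^2\le C\tau^2m^{d+2\rho}+C\tau m^{2\rho-s}.$$
Take $m=\tau^{-1/(d+s)}$. Multiplication by $1/\mu\in C^2$ is bounded on $H^\rho$, so the first claim follows. The second follows because balls of $F^s$ are compact in $C^2$.

For the third, $\sum|c_a(h)|\le Cm^{d/2}\|h\|_2+Cm^{-s}$, which is $O(n^{-c})$ for a suitable $m$. By (A.7), $n^{-1}\sum h(X_t)^2\le C\tau n^{-c}$. The $j$-th Fourier coefficient of $\hat\varphi_n$ thus has error $O_P(|j|\tau^{1/2}n^{-c/2}+\tau)$, uniformly for $|j|\le\log n$. The omitted coefficients are smaller than any power of $n$. □

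**Proof of Theorem 4.1:** Choose $\varepsilon\le1/4$ with $2+2\varepsilon<s$. Let $p_n$ and $\mu_n$ be the true transition and stationary densities, and put $h=\theta_n-\hat\theta$. Then $|p_n-\hat p|\le\alpha$, where $\alpha=\|\hat\varphi-\varphi\|_\infty+C|h|$.

Condition on the initial stretch. By Theorem 3.1 we may treat $(\hat p,\hat\theta)$ as a fixed sequence tending to $(p_o,\theta_o)$, with $\|\alpha\|_{H^1}+\|h\|_{H^{1+\varepsilon}}=o(n^{-1/4})$. Each $X_t$, $t\ge1$, has a bounded conditional density.

The chain $(X_t,U_t)$ used by the estimator belongs to the system $(p_n,\hat\theta)$. Let $\Phi_n$ belong to this system, and put
$$D_t=\Phi_n(X_{t+1},\hat J(X_{t+1})U_t)-\Phi_n(X_t,U_t)-\lambda(p_n,\hat\theta).$$
The variables $Z_t=D_t+\hat v(X_t)e_t$ are martingale differences. Telescoping gives
$$\hat\lambda_n=\lambda(p_n,\hat\theta)+n^{-1}\sum Z_t+n^{-1}\sum(\hat vh)(X_t)+O(n^{-1}).$$

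*Bias.* Expand both $\lambda(p_n,\theta_n)$ and $\lambda(p_n,\hat\theta)$ around $(\hat p,\hat\theta)$ by (2.1). The terms in $\mathcal A$ cancel, leaving
$$\lambda(\theta_n)-\lambda(p_n,\hat\theta)=\int\hat vh\,\hat\mu\,dx+o(n^{-1/2}).$$
By (A.1), $\|\hat vh\|_2\le C\|h\|_{H^1}$. Uniform ergodicity gives $\|\hat\mu-\mu_n\|_1\le C\|\alpha\|_1$. Writing each stationary density as its own image after $d$ steps improves this to $\|\hat\mu-\mu_n\|_2\le C\|\alpha\|_2$. So $\hat\mu$ may be replaced by $\mu_n$ at cost $o(n^{-1/2})$.

Geometric mixing gives $n^{-1}\sum(\hat vh)(X_t)-\int\hat vh\,\mu_n\,dx=O_P(n^{-1/2}\|\hat vh\|_2)$. Hence
$$\hat\lambda_n-\lambda(\theta_n)=n^{-1}\sum Z_t+o_P(n^{-1/2}).$$

*Limit law.* We have $|D_t|\le C+|\log|\hat b(X_{t+1})||$, and $\hat v$ is bounded in $L_3$, so $E|Z_t|^3\le C$. As a function of $(X_t,U_t,e_t)$, $Z_t$ converges in measure to the expression defining $\sigma_*^2$, by Lemma C(iv) and Theorem 2.2(c). The stationary laws converge in total variation to $\nu_o$, which has a density.

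Truncation and the uniform mixing in Lemma C(i) now give $n^{-1}\sum Z_t^2\to\sigma_*^2$ in probability. The martingale central limit theorem (McLeish, 1974) yields the normal limit. The bracketed terms in $\hat\sigma_n^2$ have the same limit in measure and the same moment bound, so $\hat\sigma_n^2\to\sigma_*^2$ as well.

*Positivity.* Work at the reference system and suppose $\sigma_*=0$. The variable $D_t$ depends on $e_t$ only modulo one, while $e_t$ has a positive density on $\mathbb R$. Hence $v_o=0$ and $D_t=0$ almost surely. Since $\nu_o$ has a density, there are a state $x$ and nonparallel $u,u'$ such that $\Phi_o(X_L,M_Lu)-\Phi_o(X_L,M_Lu')$ is almost surely constant given $X_0=x$.

This difference is a function of $(X_L,[M_L])$. Multiplying $M_L$ on the right by a matrix that fixes $u'$ and sends $u$ to $e^tu$ adds $t$ to it. Its level sets are thus uncountably many disjoint translates of one another, and so are null. This contradicts the fact that $K_x$ has a density. □

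**Proof of Theorem 4.3:** *Step 1: the assumptions.* Here $J=J(c)=\left(\begin{smallmatrix}c&c\\1&0\end{smallmatrix}\right)$ with $c=\psi'(x_1+x_2)$, and Assumption F is immediate. Take $N=5$ and use the path coordinates $X_0$ and $r_t=Y_{t-1}+Y_{t-2}$, $1\le t\le5$. With $c_t=\psi'(r_t)\neq0$,
$$J(c_3)J(c_2)J(c_1)=c_2\begin{pmatrix}c_1c_3(1+1/c_2)&c_3\\c_1&1\end{pmatrix}J(1).$$
So $r_1,r_2,r_3$ move $[M_5]$ in all directions when $\psi''\ne0$ at these three points.

Given $X_0$, the state $X_5$ is equivalent to the pair $(r_5,\ r_4-r_3+r_2-r_1)$. If $\psi''(r_4)=0$, then to first order $r_4$ moves only the second entry of this pair. The differential is therefore surjective at one point, and by analyticity almost everywhere.

*Step 2: the derivative as an analytic function of the noise level.* For complex $|z|<1$, put
$$p_z(x,y)=\sum_{j\in\mathbb Z} z^{j^2}e^{2\pi ij(y-\theta_o(x))}.$$
The value $z=e^{-2\pi^2\sigma^2}$ gives the Gaussian model, and $z=0$ gives $p\equiv1$. The operators $P_z$ are analytic in $z$ and fix the constants.

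Let $\Omega$ be the set of $z$ for which some power of $P_z$ is a strict contraction on the bounded functions modulo constants. It is open, it contains $[0,1)$ by Lemma C, and it does not depend on $\varepsilon$. The decomposition in Step 1 of that lemma and the convergence argument in its Step 3 do not use positivity of $p$. Thus $P_z^n$ converges geometrically to a functional $\nu_z$ in each norm, locally uniformly on $\Omega$. Both $\nu_z$ and the function $\Phi_z$ given by (A.3) are analytic there.

For $h(x)=g(x_1+x_2)$ with $g$ smooth, define
$$\mathcal L_z[g]=\nu_z\Big(\int p_z\,\partial_1\Phi_z(x',Ju)\,\nabla h(x')^Tu\,dy\Big).$$
This is analytic on $\Omega$. By (A.2), for every $\varepsilon\in(0,1/4]$ and locally uniformly in $z$,
$$|\mathcal L_z[g]|\le C_\varepsilon\int|g'|\,|\psi'|^{-\varepsilon}. \tag{A.8}$$

For $z\in(0,1)$, apply $\tilde\lambda-\lambda=\tilde\nu\Delta$ and (A.4) to $\theta_o+\tau h$. The first term of (A.4) contributes at most $C\tau\|g\|_2$. The second, divided by $\tau$, contributes $\mathcal L_z[g]+o(1)$, by the Vitali and truncation argument in Step 3 of the proof of Theorem 2.2. Only first derivatives of $\Phi$ are involved. Hence
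$$\liminf_{\tau\downarrow0}\ \tau^{-1}|\lambda(\theta_o+\tau h)-\lambda(\theta_o)|\ge|\mathcal L_z[g]|-C\|g\|_2. \tag{A.9}$$

*Step 3: computation at $z=0$.* Now the $r_t$ are i.i.d. uniform, and $\Phi$ does not depend on $x$. Under $J(c)$ the ratio $\xi=u_1/(u_1+u_2)$ moves to $c/(c+\xi)$. Its stationary law has a density. Since $\psi'$ has a simple zero, stationarity gives $\Pr(|\xi|\le t)\ge c_0t$ for $0<t\le1$ and some $c_0>0$.

Let $\zeta$ be an independent copy of $\xi$. Under $J(c)^T$ the slope of $w=(1,\zeta)^T$ follows the same recursion, so the direction of $w$ is stationary for the transposed matrices. It follows that $P$ changes the function $u\mapsto E\log(|w^Tu|/|w|)$ by a constant. By Lemma C(i) in the $L_q$ norm, this function equals $\Phi$ up to a constant.

We have $w^TJ(c)u=(u_1+u_2)(c+\xi\zeta)$. Therefore $\Lambda(c)=E\,\Phi(J(c)U)$ satisfies $\int f\Lambda\,dc=E\int f(c)\log|c+\xi\zeta|\,dc$ for every test function $f$ of integral zero. Also $\Lambda$ is absolutely continuous, and $\mathcal L_0[g]=\int g'(r)\Lambda'(\psi'(r))\,dr$.

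Put $m(\delta)=E[\delta/(\delta^2+\xi^2\zeta^2)]$. Then
$$2\delta\,m(\delta)\ge\Pr(|\xi\zeta|\le\delta)\ge c_0E\min(1,\delta/|\xi|)\ge c_0^2\,\delta\log(1/\delta),$$
so $m(\delta)\to\infty$ as $\delta\to0$.

Let $k_\delta(c)=\frac12\log[(c^2+\delta^2)/(c^2+4\delta^2)]$. Let $\chi$ be a fixed smooth cutoff of small support that equals one near $0$. Set $g_\delta=(\chi k_\delta)\circ\psi'$ near one zero of $\psi'$, and $g_\delta=0$ elsewhere. We use the identity
$$\text{p.v.}\int\frac{c}{c^2+\delta^2}\,\frac{dc}{c+t}=\frac{\pi\delta}{t^2+\delta^2}.$$
The cutoff changes $k_\delta'$ by $O(\delta^2)$ in $H^1(\mathbb R)$, and hence changes its Hilbert transform by $O(\delta^2)$ uniformly. We obtain
$$|\mathcal L_0[g_\delta]|=\pi|m(\delta)-m(2\delta)|+O(\delta^2),\qquad\|g_\delta\|_2\le C\delta^{1/2},\qquad\int|g_\delta'||\psi'|^{-\varepsilon}\le C\delta^{-\varepsilon}.$$

*Step 4: almost every noise level.* We transfer this singularity from $z=0$ by potential theory, a method used for small divisor problems by Pérez-Marco (2001). Suppose $\mathcal L_z$ is $L_2$-bounded for a set of $z\in(0,1)$ of positive measure. Then it is uniformly so on a compact set $E\subset(0,1)$ of positive measure.

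Take an open rectangle that contains $0$ and $E$ and has its closure in $\Omega$. In the rectangle with $E$ removed, $E$ has harmonic measure $\omega_0>0$ as seen from $0$. The two-constants theorem (Ransford, 1995) states that an analytic function bounded by $A_1$ on $E$ and by $A_2\geq A_1$ on the rectangle is bounded at $0$ by $A_1^{\omega_0}A_2^{1-\omega_0}$. With (A.8), this gives
$$|\mathcal L_0[g_\delta]|\le C_\varepsilon\delta^{\omega_0/2-\varepsilon}.$$
Since $\omega_0$ does not depend on $\varepsilon$, we may take $\varepsilon=\omega_0/4$. Summing over $\delta=2^{-i}$ shows that $m(2^{-i})$ is bounded, a contradiction. So $\mathcal L_z$ is unbounded in $L_2$ for almost every $\sigma$.

*Step 5: two hypotheses.* Fix such a $\sigma$ and a small $\eta>0$. By (A.9) there are smooth $h_j$ with $\|h_j\|_2=\eta$ for which the lower limit in (A.9) exceeds $j$. Put $\theta_n=\theta_o+n^{-1/2}h_{j(n)}$, with $j(n)\to\infty$ slowly enough that $\theta_n\to\theta_o$ in $C^\infty$ and $n^{1/2}|\lambda(\theta_n)-\lambda(\theta_o)|\to\infty$.

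The laws of the initial state converge in total variation. Given that state, the expected Kullback–Leibler divergence between the two samples is at most $C\eta^2/\sigma^2$. For small $\eta$, the total variation distance between the samples is therefore eventually below $1/2$. An estimator with both stated properties would give a test between $\theta_o$ and $\theta_n$ whose two error probabilities tend to zero, which is impossible. □

## References

1. Bickel, P. J. (1982) On adaptive estimation. *Annals of Statistics*, 10, 647-671.
2. Candès, E., and T. Tao (2007) The Dantzig selector: statistical estimation when p is much larger than n. *Annals of Statistics*, 35, 2313-2351.
3. Chen, X., and H. White (1999) Improved rates and asymptotic normality for nonparametric neural network estimators. *IEEE Trans. Information Theory*, 45, 682-691.
4. Furstenberg, H. (1963) Noncommuting random products. *Trans. American Mathematical Society*, 108, 377-428.
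5. Galatolo, S., and P. Giulietti (2019) A linear response for dynamical systems with additive noise. *Nonlinearity*, 32, 2269-2301.
6. Glynn, P. W., and D. Ormoneit (2002) Hoeffding's inequality for uniformly ergodic Markov chains. *Statistics and Probability Letters*, 56, 143-146.
7. Hunt, B. R., T. Sauer, and J. A. Yorke (1992) Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society*, 27, 217-238.
8. Le Page, É. (1989) Régularité du plus grand exposant caractéristique des produits de matrices aléatoires indépendantes et applications. *Annales de l'Institut Henri Poincaré B*, 25, 109-142.
9. McCaffrey, D. F., S. Ellner, A. R. Gallant, and D. W. Nychka (1992) Estimating the Lyapunov exponent of a chaotic system with nonparametric regression. *Journal of the American Statistical Association*, 87, 682-695.
10. McLeish, D. L. (1974) Dependent central limit theorems and invariance principles. *Annals of Probability*, 2, 620-628.
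11. Pérez-Marco, R. (2001) Total convergence or general divergence in small divisors. *Communications in Mathematical Physics*, 223, 451-464.
12. Ransford, T. (1995) *Potential Theory in the Complex Plane*. Cambridge University Press.
13. Shintani, M., and O. Linton (2004) Nonparametric neural network estimation of Lyapunov exponents and a direct test for chaos. *Journal of Econometrics*, 120, 1-33.
14. Whang, Y.-J., and O. Linton (1999) The asymptotic distribution of nonparametric estimates of the Lyapunov exponent for stochastic time series. *Journal of Econometrics*, 91, 1-42.
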